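# One Bit of Dependence: Concentration without a Threshold from the Hellinger Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esposito and Mondelli extended McDiarmid's inequality to dependent random variables at a multiplicative cost, the Hellinger integral between the joint law and the product of the marginals. This cost is typically exponential in the number of variables, so their bound is trivial for deviations below a threshold. We ask how small the Hellinger integral must be to force McDiarmid's inequality at *every* deviation. For Markov chains the answer is one bit per transition, for every order $\alpha>1$. If the Rényi divergence of each window of $m\ge\alpha/(\alpha-1)$ consecutive variables is uniformly below $m-1$ bits, then McDiarmid's inequality holds with an explicit constant of optimal order. No stationarity, contraction or finiteness of the state space is required. The statement fails at exactly one bit, for shorter windows, for the Kullback–Leibler divergence, and without the Markov property. For stationary chains that converge in total variation, finiteness of one such Hellinger integral already suffices. Finally, for Markov random fields on graphs of bounded degree, a small Rényi divergence per site yields McDiarmid's inequality with a constant arbitrarily close to the independent one, even under hard constraints.

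## I. Introduction

A function $f$ has bounded differences $c=(c_1,\dots,c_n)$ if changing its $i$-th argument changes its value by at most $c_i$. If $X_1,\dots,X_n$ are independent with joint law $\mathcal P$, McDiarmid's inequality [2] states that

$$\mathcal P(|f-\mathcal P(f)|\ge t)\le 2\exp\left(-\frac{2t^2}{\kappa\|c\|^2}\right),\qquad \|c\|^2=\sum_i c_i^2,\tag{1}$$

with $\kappa=1$. For dependent variables, let $\Pi$ be the product of the marginals, $\alpha>1$ and $\beta=\alpha/(\alpha-1)$. Esposito and Mondelli [1, Theorem 1] proved that

$$\mathcal P(|f-\Pi(f)|\ge t)\le 2^{1/\beta}\exp\left(-\frac{2t^2}{\beta\|c\|^2}\right)H_\alpha^{1/\alpha}(\mathcal P\|\Pi),\tag{2}$$

where $H_\alpha$ is the Hellinger integral. Since $\ln H_\alpha$ typically grows linearly in $n$, for $c_i=1/n$ the bound (2) is trivial until $t$ exceeds a positive constant. In particular, it does not reach the scale $t\asymp n^{-1/2}$. The conclusions of [1] suggest that this threshold comes from the analysis alone.

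In this paper, we ask whether a bound on the Hellinger integral can, by itself, imply (1) for all $t$ with $\kappa$ independent of $n$. A fair bit repeated $n$ times is a Markov chain that carries one bit of dependence per transition and does not concentrate. Our first result says that this example is extremal: *every Markov chain whose Hellinger integrals on windows of some length $m\ge\beta$ stay uniformly below those of the repeated bit satisfies* (1) (Theorem 1). Above one bit, the threshold can still be removed for stationary chains that converge in total variation, although no universal constant exists (Theorem 2). On graphs of bounded degree, a small Rényi divergence per site gives $\kappa\le1+\varepsilon$ (Theorem 3).

The rest of the paper is organised as follows. Section I-A discusses related work and Section II covers the preliminaries. Section III states the main results. Section IV applies them and shows that their assumptions are sharp. Section V concludes, and the proofs are deferred to the appendices.

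### A. Related Work

The closest work is [1]. Its estimates of the Hellinger integral are sharpened in [3], where the bound keeps the form (2).

For Markov chains, (1) is known when the kernels contract total variation uniformly over the starting point, possibly after several steps [4]–[7]. In particular, Paulin [7] obtains $\kappa$ of the order of the worst-case mixing time. Dedecker and Gouëzel [8] showed that a stationary, irreducible and aperiodic chain satisfies (1) if and only if it is geometrically ergodic. Havet et al. [9] expressed the constant through the return times to a set and the rate of convergence from that set. Both works concern a fixed kernel whose long-time behaviour is known. Theorem 1 assumes only a bound on one integral per window, and it covers inhomogeneous chains. A spectral gap suffices when $f$ is a sum [10], but not for general $f$ (Section IV-C).

For random fields, (1) is known under Dobrushin's condition [11], through couplings that are uniform over boundary conditions [12], and for finitary codings of i.i.d. fields under a moment condition [13]. Concentration inequalities for hypergraph colourings in the local lemma regime appear in [14]. We are not aware of an earlier criterion for (1), for chains or for fields, that involves only divergences from a product measure.

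Several ideas in our proofs have earlier sources. For $\alpha=m=2$, Lemma 1 follows from the classical fact that the squared maximal correlation is at most the $\chi^2$-divergence [15]. Splitting a function at a median level comes from proofs of Cheeger's inequality [16]. Theorem 2 is close in spirit to results deriving a spectral gap from ergodicity and improved integrability [17]. The two-copy construction of Appendix B is Sheffield's cluster swapping [18], which is related to [19] and to the Edwards–Sokal coupling [20]. We use it as a symmetrisation device and, in Appendix E, extend it to many copies of a field for which no potentials are given.

## II. Preliminaries

All variables take values in standard Borel spaces, and logarithms are natural. For $X=(X_v)_{v\in V}$ and $S\subseteq V$, we write $\mathcal P_S$ for the law of $X_S$ and $\Pi_S=\bigotimes_{v\in S}\mathcal P_v$. Throughout, $1<\alpha<\infty$, $\beta=\alpha/(\alpha-1)$, $[n]=\{1,\dots,n\}$ and $c(S)=\sum_{v\in S}c_v$. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$.

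### A. Hellinger integral and Rényi divergence

**Definition 1.** If $\nu\ll\mu$, then

$$H_\alpha(\nu\|\mu)=\int\left(\frac{d\nu}{d\mu}\right)^\alpha d\mu,\qquad D_\alpha(\nu\|\mu)=\frac{\ln H_\alpha(\nu\|\mu)}{\alpha-1}.$$

Otherwise both are infinite. We abbreviate $H_\alpha(S)=H_\alpha(\mathcal P_S\|\Pi_S)$ and $D_\alpha(S)=D_\alpha(\mathcal P_S\|\Pi_S)$.

The divergence $D_\alpha$ is additive over products, satisfies data processing, and dominates the Kullback–Leibler divergence $D$ [21]. Hölder's inequality gives the change of measure behind (2):

$$\nu(E)\le\big(\mu(E)\,e^{D_\alpha(\nu\|\mu)}\big)^{1/\beta}.\tag{3}$$

### B. Markov chains and fields

Markov chains need not be time-homogeneous. A *window* is a set of consecutive indices. We write $I(U;W)$ for mutual information. The maximal correlation is

$$\rho(U,W)=\sup\big\{\|\mathbb E[\phi(W)\mid U]\|_2:\ \mathbb E\phi(W)=0,\ \mathbb E\phi(W)^2=1\big\}.$$

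It is symmetric, and it is submultiplicative along a Markov chain. It is unchanged if $(U,W)$ is replaced by $((U,U'),(W,W'))$, where $(U',W')$ is an independent copy [22].

**Definition 2.** $X$ is a *Markov random field* on a finite graph with vertex set $V$ if $X_A$ and $X_B$ are conditionally independent given $X_U$ whenever $A,B,U$ are disjoint and $U$ separates $A$ from $B$.

This holds for every law whose density with respect to a product measure factorises over cliques. The factors may vanish.

### C. The McDiarmid constant

**Definition 3.** $\kappa(X)$ is the smallest $\kappa$ such that

$$\ln\mathbb E\,e^{f(X)-\mathbb Ef(X)}\le\kappa\|c\|^2/8$$

for every $c$ and every measurable $f$ with bounded differences $c$.

By Chernoff's bound, (1) holds with $\kappa=\kappa(X)$. Independent variables have $\kappa\le1$, and Hoeffding's lemma gives $\kappa\le n$ for any $n$ variables. Replacing $f$ by $\lambda f$ and letting $\lambda\to0$ gives

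$$\kappa(X)\ge4\operatorname{Var}f(X)/\|c\|^2.\tag{4}$$

## III. Main results

**Theorem 1 (One-bit law).** *Let $X=(X_1,\dots,X_n)$ be a Markov chain, and let $m$ be an integer with $\beta\le m\le n$. Set*

$$q=2^{-(m-1)/\beta}\max_W H_\alpha^{1/\alpha}(W),\tag{5}$$

*where $W$ ranges over the windows of $m$ indices. If $q<1$, that is, if $D_\alpha(W)<(m-1)\ln2$ for all such $W$, then*

$$\kappa(X)\le2\cdot10^5\,\frac{m-1}{1-q}.$$

The factor $(m-1)/(1-q)$ is optimal (Section IV-A). We have not optimised the numerical constant. The proof combines two results, proved in Appendices A and B.

**Lemma 1.** *Under the assumptions of Theorem 1, $\rho(X_i,X_{i+m-1})^2\le8/(9-q)$ for all $i\le n-m+1$.*

**Proposition 1.** *Let $X=(X_1,\dots,X_n)$ be a Markov chain and $s\ge1$ an integer. If $\rho(X_i,X_{i+s})\le\rho<1$ and $I(X_i;X_{i+s})\le I$ for all $i\le n-s$, then*

$$\kappa(X)\le5000\,\frac{s(1+I)}{1-\rho}.$$

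*Proof of Theorem 1.* Take $s=m-1$ and $\rho^2=8/(9-q)$, so that $1-\rho\ge(1-\rho^2)/2\ge(1-q)/18$. For $W=\{i,\dots,i+s\}$, data processing and the Markov property give

$$s\,I(X_i;X_{i+s})\le\sum_{j=i}^{i+s-1}I(X_j;X_{j+1})=D(\mathcal P_W\|\Pi_W)\le D_\alpha(W)<s\ln2.$$

By Lemma 1, Proposition 1 applies with this $\rho$ and $I=\ln2$. ∎

The theorem takes a simpler form in terms of the growth rate of the quantity in (2). The proof is in Appendix C.

**Corollary 1.** *If a Markov chain satisfies $D_\alpha(W)\le(|W|-1)h$ for all windows $W$, with $h<\ln2$, then*

$$\kappa(X)\le10^6\,\frac{\beta}{\ln2-h}.$$

*For a stationary reversible chain, the bound on $D_\alpha(W)$ holds with $h=\liminf_n\frac1nD_\alpha([n])$.*

For a stationary chain that is not reversible, a rate below $\ln2$ still gives $q<1$ for some $m\ge\beta$. Hence $\kappa$ is bounded in $n$ in this case too.

**Remark 1 (Choice of the centre).** Our bounds are centred at $\mathcal P(f)$, and this is necessary. Consider the stationary binary chain that flips with probability $\lambda<1/2$. Its fraction of flips converges to $\lambda$, while the mean of this fraction under $\Pi$ is $1/2$. Any bound centred at $\Pi(f)$ must therefore have a threshold. By Marton's inequality [4], the two centres differ by at most $\|c\|\sqrt{D(\mathcal P\|\Pi)/2}$.

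Above one bit, the repeated bit must be excluded by a separate assumption. A qualitative one is enough, as we prove in Appendix D.

**Theorem 2.** *Let $(X_i)_{i\ge1}$ be a stationary Markov chain with kernel $K$ and marginal $\pi$, such that $\mathrm{TV}(K^L(\cdot|x),\pi)\to0$ for $\pi$-almost every $x$. If $H_\alpha([m])<\infty$ for some $m\ge\beta$, then $\sup_n\kappa(X_1,\dots,X_n)<\infty$.*

For these chains, finiteness of the right-hand side of (2) for a single $n\ge\beta$ thus gives (1) for all $n$ and all $t$.

Our last result concerns fields. Its proof is in Appendix E.

**Theorem 3.** *For all $\alpha>1$, $\Delta\ge1$ and $\varepsilon>0$, there is $h_0>0$ with the following property. Let $X$ be a Markov random field on a finite graph of maximum degree at most $\Delta$. Suppose that, for some product probability measure $\mu$,*

$$D_\alpha(\mathcal P_S\|\mu_S)\le h_0|S|\qquad\text{for all }S\subseteq V.\tag{6}$$

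*Then $\kappa(X)\le1+\varepsilon$.*

One may take $\mu=\Pi$. The value of $h_0$ is explicit, and it is polynomial in $\varepsilon$ for fixed $\alpha$ and $\Delta$. It does not depend on the state spaces or on $|V|$. The full Hellinger integral may therefore be exponentially large, while the exponent in (1) is almost the independent one at every $t$.

**Remark 2 (Where the price is paid).** The bound (2) applies (3) once, to the whole vector. To prove Theorem 3, we shuffle several independent copies of $X$ site by site. Given the shuffled array and some auxiliary marks, $X$ splits into exactly independent clusters. We use (3) only to show that large clusters are rare, so the price is proportional to the size of the clusters in question.

## IV. Applications and sharpness

### A. Discrete Markov chains

*1) One bit cannot be increased.* Let $X_1=\dots=X_n$ be a $\mathrm{Ber}(a)$ variable, and put $u=(m-1)(\alpha-1)$. For a window of $m$ indices, a direct computation and (4) with $f=\sum_ix_i$ give

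$$H_\alpha(W)=a^{1-u}+(1-a)^{1-u},\qquad\kappa(X)\ge4a(1-a)n.$$

For $a=1/2$, we get $q=1$ for all $\alpha$ and $m$, while $\kappa(X)=n$.

*2) The window cannot be shortened.* If $m<\beta$, then $u<1$, and in the example above $H_\alpha(W)\to1$ as $a\to0$. So no bound $H_\alpha(W)\le1+\delta$ with $\delta>0$ can replace the assumption of Theorem 1. Moreover, $D(\mathcal P_W\|\Pi_W)$ equals $|W|-1$ times the entropy of $\mathrm{Ber}(a)$. Corollary 1 therefore has no analogue for the Kullback–Leibler divergence at any positive rate.

Theorem 2 also fails for $m<\beta$. Let $\pi(k)=2^{-k}$ for $k\ge1$. From state $k$, resample with probability $1/k$ from the law proportional to $\pi(j)/j$, and otherwise stay. This chain is reversible with respect to $\pi$, irreducible and aperiodic. By Hölder's inequality,

$$H_\alpha([m])\le\mathbb E\prod_{i=2}^m\pi(X_i)^{1-\alpha}\le\sum_k\pi(k)^{1-u}<\infty.$$

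The number of visits to $k$ exceeds its mean by at least $n/2$ with probability at least $2^{-k}(1-1/k)^n$. As $k$ is arbitrary, (1) cannot hold with a bounded $\kappa$.

*3) The order of the constant is optimal.* For the stationary binary chain that flips with probability $\lambda$,

$$H_\alpha(W)=\big(2^{\alpha-1}(\lambda^\alpha+(1-\lambda)^\alpha)\big)^{|W|-1}.$$

Fix $\alpha$ and $m$ and let $\lambda\to0$. Then $1-q\sim(m-1)\lambda$ and $\ln2-h\sim\beta\lambda$. Applying (4) to $\sum_ix_i$ gives $\liminf_n\kappa(X)\ge(1-\lambda)/\lambda$. Both Theorem 1 and Corollary 1 are thus tight up to the numerical factor.

### B. Non-contracting Markov chains

For $\alpha=m=2$, Theorem 1 reads as follows. If $\chi^2(\mathcal P_{\{i,i+1\}}\|\Pi_{\{i,i+1\}})\le1-\delta$ for all $i$, then $\kappa(X)\le8\cdot10^5/\delta$.

For example, take a scalar Gaussian Markov chain with arbitrary means, positive variances and consecutive correlations $r_i\ne0$. The $\chi^2$-divergence is $r_i^2/(1-r_i^2)$, so the criterion applies when $\sup_ir_i^2<1/2$. More generally, if $|r_i|\le r<1$, then Proposition 1 with $s=\lceil1/(1-r)\rceil$ gives $\kappa=O(1/(1-r))$. Here the Dobrushin coefficient equals one at every lag, so the bounds of [4]–[7] based on it are not uniform in $n$. The results of [8], [9] require a fixed kernel.

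### C. Markov Chain Monte Carlo

Suppose that the stationary chain has McDiarmid constant $\kappa$, and start it from $\nu$ instead of $\pi$. By (3), for all $t>0$,

$$\mathbb P_\nu(|f-\mathbb E_\pi f|\ge t)\le2^{1/\beta}H_\alpha^{1/\alpha}(\nu\|\pi)\exp\left(-\frac{2t^2}{\beta\kappa\|c\|^2}\right).$$

The prefactor does not depend on $n$, whereas the one in [1, Section IV-D] grows exponentially.

*1) Comparison with [7].* For a finite reversible chain with absolute spectral gap $1-\rho$, [7] and the usual spectral bound on the mixing time give $\kappa=O(\ln(e/\pi_{\min})/(1-\rho))$. Proposition 1 replaces $\ln(1/\pi_{\min})$ by $I(X_1;X_2)$. The latter is never larger, and it can be finite on infinite state spaces.

*2) Comparison with [10].* For sums, the factor $1+I$ in Proposition 1 is not needed [10]. For general $f$, it is. For primes $r\equiv1\pmod{20}$, [23] gives a Cayley graph of $\mathrm{PSL}_2(\mathbb F_r)$, generated by three elements and their inverses, with girth at least $2\log_5r$ and all non-trivial eigenvalues at most $2\sqrt5$ in modulus. Its stationary random walk has $\rho\le\sqrt5/3$ and $I\le3\ln r$.

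Let $n$ be the largest even integer not exceeding $\log_5r$. Put $\xi_i=1$ or $-1$ if step $i$ uses the first generator or its inverse, respectively, and $\xi_i=0$ otherwise. By the girth bound, $(X_i,X_j)$ determines the reduced word of the steps between times $i$ and $j$. Hence $\xi_i+\dots+\xi_{j-1}=\Phi(X_i,X_j)$ for some function $\Phi$. The function

$$f(x)=\frac1n\sum_{i\le n/2<j}\operatorname{sign}\Phi(x_i,x_j)$$

has $c_i=1$. Its covariance with $\sum_{i<n}\xi_i$ is $\frac1n\sum_{i\le n/2<j}\mathbb E|\xi_i+\dots+\xi_{j-1}|=\Omega(n^{3/2})$. By Cauchy–Schwarz, $\operatorname{Var}f=\Omega(n^2)$, and (4) gives $\kappa=\Omega(n)=\Omega(I)$.

### D. Processes with longer memory

The Markov assumption cannot be dropped. The equal mixture of $\mathrm{Ber}(\frac12+\delta)^{\otimes n}$ and $\mathrm{Ber}(\frac12-\delta)^{\otimes n}$ has $D_\alpha(S)\le2\delta|S|$ for all $S$, while $\kappa\ge4\delta^2n$ by (4). Its empirical mean does not concentrate around any centre. In the full generality of [1], a threshold is therefore unavoidable.

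Unlike Theorem 1, Theorem 3 cannot be restricted to sets of bounded size. On $[k]^n$, mix the uniform law on constant sequences, with weight $a=k^{-m-1}$, and the uniform law on sequences whose consecutive entries differ. This is a Markov chain of order two, hence a Markov random field with $\Delta=4$. For $|S|\le m$,

$$d\mathcal P_S/d\Pi_S\le(k/(k-1))^m+1/k,$$

which tends to one as $k\to\infty$, uniformly in $n$. Yet the number of equal consecutive pairs has $c_i=2$ and variance $a(1-a)(n-1)^2$, so $\kappa\to\infty$ with $n$.

### E. The Lovász local lemma distribution

Let $\mu$ be a product measure, and consider bad events of probability at most $p$. Suppose that each event depends on at most $k$ variables and that each variable affects at most $d$ events. Let $\mathcal P$ be $\mu$ conditioned on avoiding all bad events.

**Corollary 2.** *For all $k,d$ and $\varepsilon>0$, there is $p_0>0$ such that $p\le p_0$ implies $\kappa(X)\le1+\varepsilon$ for $X\sim\mathcal P$.*

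*Proof.* $\mathcal P$ is a Markov random field with $\Delta\le kd$. If $epkd<1$, then [24, Theorem 2.1] gives $\mathcal P(E)\le\mu(E)(1-ep)^{-j}$ for every event $E$ that shares variables with at most $j$ bad events. Hence $D_2(\mathcal P_S\|\mu_S)\le-d|S|\ln(1-ep)$, and Theorem 3 applies for small $p$. ∎

The domains are arbitrary, and Dobrushin's condition can fail however small $p$ is. For instance, a constraint may force $X_v=X_u$ whenever $X_u$ takes one of two rare values.

## V. Conclusions

Under a Markov assumption, the Hellinger integral controls concentration at every scale. For chains, the critical amount of dependence is one bit per transition, the critical window length is $\alpha/(\alpha-1)$, and the worst-case constant grows like the inverse of the distance to criticality. For fields of bounded degree, a positive amount of dependence per site is tolerated, and McDiarmid's constant is recovered as this amount vanishes. We have not determined the best numerical constant in Theorem 1, nor the largest rate in (6) that keeps $\kappa$ bounded.

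## References

[1] A. R. Esposito and M. Mondelli, "Concentration without independence via information measures," arXiv:2303.07245, 2023.

[2] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[3] A. R. Esposito and M. Mondelli, "Tight bounds for linear and non-linear contraction of divergences via duality," arXiv:2402.11200.

[4] K. Marton, "Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[5] P.-M. Samson, "Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes," *Ann. Probab.*, vol. 28, 2000.

[6] L. Kontorovich and K. Ramanan, "Concentration inequalities for dependent random variables via the martingale method," *Ann. Probab.*, vol. 36, 2008.

[7] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, 2015.

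[8] J. Dedecker and S. Gouëzel, "Subgaussian concentration inequalities for geometrically ergodic Markov chains," *Electron. Commun. Probab.*, vol. 20, 2015.

[9] A. Havet, M. Lerasle, E. Moulines and E. Vernet, "A quantitative McDiarmid's inequality for geometrically ergodic Markov chains," arXiv:1907.02809, 2019.

[10] J. Fan, B. Jiang and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *J. Mach. Learn. Res.*, vol. 22, 2021.

[11] C. Külske, "Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures," *Comm. Math. Phys.*, vol. 239, 2003.

[12] J.-R. Chazottes, P. Collet, C. Külske and F. Redig, "Concentration inequalities for random fields via coupling," *Probab. Theory Related Fields*, vol. 137, 2007.

[13] J.-R. Chazottes, S. Gallo and D. Y. Takahashi, "Finitary coding and Gaussian concentration for random fields," arXiv:2602.14618, 2026.

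[14] J. Liu and Y. Yu, "Zero-free regions and concentration inequalities for hypergraph colorings in the local lemma regime," arXiv:2601.13796, 2026.

[15] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.

[16] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, vol. 309, 1988.

[17] L. Miclo, "On hyperboundedness and spectrum of Markov operators," *Invent. Math.*, vol. 200, 2015.

[18] S. Sheffield, *Random Surfaces*, Astérisque, vol. 304, 2005.

[19] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet," *Comm. Math. Phys.*, vol. 152, 1993.

[20] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, vol. 38, 1988.

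[21] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[22] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[23] A. Lubotzky, R. Phillips and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[24] B. Haeupler, B. Saha and A. Srinivasan, "New constructive aspects of the Lovász local lemma," *J. ACM*, vol. 58, 2011.

[25] O. Shisha and B. Mond, "Bounds on differences of means," in *Inequalities*, Academic Press, 1967.

## Appendix A: Proof of Lemma 1

Write $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$. Let $(X_1,\dots,X_m)$ have density $p\in L^\alpha(\Pi)$ with respect to the product $\Pi$ of its marginals, with $m\ge\beta$. For an event $R$, define

$$J(R)=\left(\int_Rp^\alpha\,d\Pi\right)^{1/\alpha}\Pi(R)^{1/\beta-1/m},$$

with $J(R)=0$ if $\Pi(R)=0$. The following inequality does not need the Markov property.

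**Lemma 2.** *Let $y_i=y_i(X_i)\ge0$ be square integrable, and let $R=\{y_i>0\text{ for all }i\}$. Then*

$$(1-J(R))\,\frac1m\sum_{i=1}^m\mathbb Ey_i^2\le\mathbb E\operatorname{osc}(y)^2.$$

*Proof.* Since $\beta\le m$, Hölder's inequality gives $\mathbb Ey_i^{2\beta/m}\le(\mathbb Ey_i^2)^{\beta/m}\,\mathbb P(y_i>0)^{1-\beta/m}$. Applying Hölder's inequality under the product measure $\Pi$, and then the AM–GM inequality, we obtain

$$\mathbb E\prod_iy_i^{2/m}\le\left(\int_Rp^\alpha d\Pi\right)^{1/\alpha}\prod_i\big(\mathbb Ey_i^{2\beta/m}\big)^{1/\beta}\le J(R)\prod_i(\mathbb Ey_i^2)^{1/m}\le\frac{J(R)}m\sum_i\mathbb Ey_i^2.$$

It remains to take expectations in the reverse AM–GM inequality [25]

$$\frac1m\sum_iy_i^2-\prod_iy_i^{2/m}\le\operatorname{osc}(y)^2.\tag{7}$$

To verify (7), let $a=\min_i y_i^2$ and $b=\max_i y_i^2$. The case $a=0$ is immediate. Otherwise, let $A$ and $G$ be the arithmetic and geometric means of the $y_i^2$. Averaging $y_i^2+ab/y_i^2\le a+b$ and applying AM–GM to the $y_i^{-2}$ gives $A+ab/G\le a+b$. Hence $A-G\le a+b-(G+ab/G)\le(\sqrt b-\sqrt a)^2$. ∎

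*Proof of Lemma 1.* Relabel the window as $[m]$. Let $\phi(X_m)$ have mean zero and variance one. By the Markov property, $M_i=\mathbb E[\phi(X_m)\mid X_i]$ is a martingale. Put $r^2=\mathbb EM_1^2$. We have $\operatorname{osc}(M)=\max_i(M_i-M_1)_++\max_i(M_1-M_i)_+$. Doob's $L^2$ inequality for these two submartingales gives

$$\mathbb E\operatorname{osc}(M)^2\le8\,\mathbb E(M_m-M_1)^2=8(1-r^2).\tag{8}$$

Regard $M_i$ as a function of the $i$-th coordinate. For $\theta\in\mathbb R$, let

$$R_\theta^+=\{M_i>\theta\text{ for all }i\},\qquad R_\theta^-=\{M_i<\theta\text{ for all }i\}.$$

These events are disjoint, so the integrals of $p^\alpha$ over them have product at most $H_\alpha([m])^2/4$. They are also product sets that are disjoint in each coordinate, so $\Pi(R^+_\theta)\Pi(R^-_\theta)\le4^{-m}$. Consequently,

$$J(R_\theta^+)J(R_\theta^-)\le H_\alpha([m])^{2/\alpha}\,4^{-1/\alpha-m/\beta+1}=H_\alpha([m])^{2/\alpha}\,4^{-(m-1)/\beta}\le q^2.\tag{9}$$

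The map $\theta\mapsto J(R_\theta^+)$ is non-increasing and right-continuous. It tends to $H_\alpha([m])^{1/\alpha}\ge1>q$ at $-\infty$ and to $0$ at $+\infty$. Let $\theta_*$ be the smallest $\theta$ with $J(R^+_\theta)\le q$. By (9), $J(R_\theta^-)\le q$ for every $\theta<\theta_*$. Since $\theta\mapsto J(R_\theta^-)$ is left-continuous, $J(R^-_{\theta_*})\le q$ as well.

Apply Lemma 2 to $(M_i-\theta_*)_+$ and to $(\theta_*-M_i)_+$. The oscillations of these two sequences add up to $\operatorname{osc}(M)$. Summing the two inequalities and using (8), we get

$$(1-q)\,\frac1m\sum_i\mathbb E(M_i-\theta_*)^2\le8(1-r^2).$$

Since $\mathbb EM_i=0$, we have $\mathbb E(M_i-\theta_*)^2\ge\mathbb EM_i^2\ge r^2$. Thus $r^2\le8/(9-q)$, and we take the supremum over $\phi$. ∎

## Appendix B: Proof of Proposition 1

We start with an estimate that is also used in Appendix E.

**Lemma 3.** *Let $\mathcal C$ be a random partition of a finite set. Suppose that $\mathbb P(C_1,\dots,C_r\in\mathcal C)\le\prod_iz(C_i)$ for all disjoint sets $C_1,\dots,C_r$ of size at least two, where $z\ge0$. Then, for any weights $w(C)\ge0$,*

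$$\mathbb E\prod_{C\in\mathcal C,\ |C|\ge2}(1+w(C))\le\exp\Big(\sum_{|C|\ge2}w(C)z(C)\Big).$$

*Proof.* Expand the product. Its expectation is at most the sum of $\prod_iw(C_i)z(C_i)$ over all families of disjoint sets, which is at most $\prod_C(1+w(C)z(C))$. ∎

Next, we treat chains whose consecutive variables are nearly independent on average.

**Lemma 4.** *Let $Y$ be a Markov chain of finite length, and suppose that each pair $(Y_j,Y_{j+1})$ has a density $g_j$ with respect to the product of its marginals. If $\frac12\|g_j-1\|_1\le\eta$ and $\rho(Y_j,Y_{j+1})\le\rho_0$ for all $j$, with $4\eta+\rho_0\le1/20$, then $\kappa(Y)\le20$.*

*Proof.* Let $Y'$ be an independent copy of $Y$, and set

$$a_j=g_j(y_j,y_{j+1})\,g_j(y'_j,y'_{j+1}),\qquad b_j=g_j(y_j,y'_{j+1})\,g_j(y'_j,y_{j+1}).$$

The pair $(Y,Y')$ has density $\prod_ja_j$ with respect to $\Pi\otimes\Pi$. Given $(Y,Y')$, open the edges $\{j,j+1\}$ independently with probabilities $u_j=(1-b_j/a_j)_+$, where $u_j=0$ if $a_j=0$. The set $\omega$ of open edges partitions the indices into intervals, which we call clusters.

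*Swapping clusters.* The density of $(Y,Y',\omega)$ is

$$\prod_{j\in\omega}(a_j-b_j)_+\prod_{j\notin\omega}\min(a_j,b_j).$$

Exchange $y_i$ and $y_i'$ for all $i$ in one cluster. This exchanges $a_j$ and $b_j$ on the boundary edges of the cluster, which are closed, and fixes them on all other edges. It therefore preserves both the density and $\Pi\otimes\Pi$. So the law of $(Y,Y',\omega)$ is unchanged if each cluster is swapped according to an independent fair sign.

Let $f$ have bounded differences $c$. As a function of these signs, $F=f(Y)-f(Y')$ is odd and hence has mean zero. The sign of a cluster $C$ changes $F$ by at most $2c(C)$. When the signs are revealed one by one, the corresponding martingale increment is thus symmetric and bounded by $c(C)$. By Jensen's inequality,

$$\mathbb Ee^{f(Y)-\mathbb Ef(Y)}\le\mathbb Ee^F\le\mathbb E\prod_C\cosh c(C).\tag{10}$$

*Long clusters are rare.* The quantity $\min(a_j,b_j)$ is at least the product of $\min(g_j,1)$ over the four pairs of arguments above. Hence $1-\min(a_j,b_j)$ is at most the sum of the four values of $(1-g_j)_+$. This gives

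$$\mathbb Eu_j=1-\int\min(a_j,b_j)\,d(\Pi\otimes\Pi)\le4\eta.$$

Take vertex-disjoint edges $j_1<\dots<j_r$, and let $W_k$ collect the values of $Y$ and $Y'$ at the endpoints of edge $j_k$. The $W_k$ form a Markov chain, and $\rho(W_k,W_{k+1})\le\rho_0$ by Section II-B. So the operator $K_k\phi=\mathbb E[\phi(W_{k+1})\mid W_k]$ is the sum of the expectation and an operator of $L^2$ norm at most $\rho_0$. It follows that $A_k=\sqrt{u_{j_k}}\,K_k\sqrt{u_{j_{k+1}}}$ has norm at most $4\eta+\rho_0$. The probability that all $r$ edges are open is then

$$\mathbb E\prod_ku_{j_k}=\big\langle\sqrt{u_{j_1}},\,A_1\cdots A_{r-1}\sqrt{u_{j_r}}\big\rangle\le20^{-r}.$$

Lemma 3 therefore applies with $z(C)=20^{-\lfloor|C|/2\rfloor}$ for intervals, and $z(C)=0$ for other sets.

*Summation.* Put $s_C=\frac12\sum_{i\in C}c_i^2$. We have $\ln\cosh x\le\min(x^2/2,x)$ for $x\ge0$, as well as $c(C)^2/2\le|C|s_C$ and $c(C)\le s_C+|C|/2$. Singletons thus satisfy $\cosh c(C)\le e^{s_C}$. For $|C|\ge2$, convexity of the exponential gives

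$$\cosh c(C)\le e^{s_C+(|C|-1)\min(s_C,1)}\le e^{s_C}\big(1+s_Ce^{|C|-1}\big).$$

Each index lies in at most $\ell$ intervals of length $\ell$. By (10) and Lemma 3,

$$\ln\mathbb Ee^{f-\mathbb Ef}\le\frac{\|c\|^2}2\Big(1+\sum_{\ell\ge2}\ell e^{\ell-1}20^{-\lfloor\ell/2\rfloor}\Big).$$

With $x=e^2/20$, the series equals $(2+2/e)\,x/(1-x)^2+x/(1-x)<4$. Hence $\kappa(Y)\le20$. ∎

*Proof of Proposition 1.* Let $k=\lceil57(1+I)/(1-\rho)\rceil$ and $L=(k+1)s$. Consider the subsampled chain $Y_j=X_{1+jL}$, $0\le j\le(n-1)/L$. Its consecutive maximal correlations are at most $\rho^k\le e^{-57(1+I)}<10^{-3}$.

To bound $\eta$, let $g$ be the density of $(X_i,X_{i+s})$ with respect to the product of its marginals. Put $\Lambda=100(1+I)$ and write $g=g'+g''$, where $g'=g\,\mathbb 1\{\ln g\le\Lambda\}$. Then $\|g'\|_2^2\le e^\Lambda$. Since $x\ln x\ge-1$, we have $\int g(\ln g)_+\le1+I$, and so $\|g''\|_1\le1/100$.

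Let $Q\phi=\mathbb E[\phi(X_{i+s})\mid X_{i+L}]$ and $Q_0\phi=Q\phi-\mathbb E\phi(X_{i+s})$, both acting on the second variable. The density of $(X_i,X_{i+L})$ is $Qg=1+Q_0g$. The operator $Q_0$ has $L^2$ norm at most $\rho^k$ and $L^1$ norm at most $2$. Therefore

$$\tfrac12\|Qg-1\|_1\le\tfrac12\rho^ke^{\Lambda/2}+\tfrac1{100}\le\tfrac12e^{-7}+\tfrac1{100}<0.011.$$

Lemma 4 gives $\kappa(Y)\le20$.

Given $Y$, the remaining stretches of $X$ are independent. Each has fewer than $L$ indices, and its conditional law depends only on the adjacent values of $Y$. Integrating $f$ against these laws defines a version $\bar f(y)$ of $\mathbb E[f\mid Y=y]$. McDiarmid's inequality for the stretches and Cauchy–Schwarz give

$$\ln\mathbb E\big[e^{f-\bar f(Y)}\mid Y\big]\le L\|c\|^2/8.$$

Changing $y_j$ affects only that coordinate and the laws of the adjacent stretches. So $\bar f$ has bounded differences $\bar c_j=\sum_{|i-1-jL|<L}c_i$, and $\|\bar c\|^2\le4L\|c\|^2$. We conclude that $\kappa(X)\le L+4L\kappa(Y)\le81L$. The claim follows from $L\le59s(1+I)/(1-\rho)$. ∎

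## Appendix C: Proof of Corollary 1

Let $\delta=\ln2-h$ and $m-1=\lceil\beta/\delta\rceil$, so that $\beta\le m-1\le2\beta/\delta$. If $n<m$, use $\kappa\le n$. Otherwise, $q\le e^{-(m-1)\delta/\beta}\le1/e$, and Theorem 1 gives the bound.

Now let the chain be stationary and reversible, with $\liminf_n\frac1nD_\alpha([n])<\infty$. Then $(X_1,X_2)$ has a symmetric density $g$ with respect to $\pi\otimes\pi$. The integral operator $T_R$ with kernel $\min(g^\alpha,R)$ is bounded and self-adjoint on $L^2(\pi)$. By the spectral theorem and Jensen's inequality,

$$\langle1,T_R^k1\rangle^{1/k}\le\langle1,T_R^{2j}1\rangle^{1/(2j)}\qquad\text{for }1\le k\le2j.$$

As $R\to\infty$, $\langle1,T_R^k1\rangle$ increases to $H_\alpha([k+1])$. For $n\ge k+2$, choose $j$ with $2j+1\in\{n-1,n\}$. Data processing then gives $D_\alpha([k+1])/k\le D_\alpha([n])/(n-2)$, and we take the lower limit in $n$. ∎

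## Appendix D: Proof of Theorem 2

Let $p$ be the density of a window of $m$ variables. Since $p^\alpha$ is integrable, there is $\theta>0$ such that $J(R)\le1/2$ whenever $\Pi(R)\le\theta^{-2}$. By dominated convergence, we can choose $L\ge m$ such that

$$b=\int\mathrm{TV}(K^{L-1}(\cdot|x),\pi)\,d\pi(x)$$

satisfies $2\theta\sqrt b\le1/2$.

Let $\phi(X_L)$ have mean zero and variance one. Put $M_i=\mathbb E[\phi(X_L)\mid X_i]$ for $i\le L$, and $r=\|M_1\|_2$. As in (8), $\mathbb E\operatorname{osc}(M)^2\le8(1-r^2)$.

Apply Lemma 2 on the last $m$ indices to $(M_i-\theta)_+$ and to $(-M_i-\theta)_+$. By Chebyshev's inequality, both events $R$ have $\Pi(R)\le\theta^{-2}$. The two oscillations add up to at most $\operatorname{osc}(M)$. Summing and keeping only the term $i=L$ gives

$$\mathbb E(|\phi|-\theta)_+^2\le16m(1-r^2).$$

Let $\phi_\theta$ be $\phi$ truncated to $[-\theta,\theta]$. The function $\mathbb E[\phi_\theta(X_L)\mid X_1]-\pi(\phi_\theta)$ has $L^2$ norm at most $2\theta\sqrt b$. The corresponding function for $\phi-\phi_\theta$ has norm at most $\|\phi-\phi_\theta\|_2$. Hence

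$$r\le\tfrac12+4\sqrt{m(1-r^2)}.$$

So either $r\le3/4$ or $1-r^2\ge1/(256m)$. Taking the supremum over $\phi$ gives $\rho(X_1,X_L)<1$. Moreover, $I(X_1;X_L)\le I(X_1;X_2)\le D_\alpha([m])<\infty$. Proposition 1 with $s=L-1$ concludes the proof. ∎

## Appendix E: Proof of Theorem 3

Fix an integer $N\ge\max(4,5/\varepsilon)$, and set

$$d=(\Delta+1)^3,\qquad\zeta=\frac1{e^4\Delta^2N},\qquad\gamma=\frac{(\zeta/2)^d}{5N},\qquad h_0=\frac{\gamma^{2\beta+2}}{18(\Delta+1)N^{2\Delta+2}}.$$

Let $\bar v$ denote the set consisting of $v$ and its neighbours. Call $T\subseteq V$ *separated* if the sets $\bar v$, $v\in T$, are disjoint. Write $p_S=d\mathcal P_S/d\mu_S$, with $p=p_V$ and $p_\emptyset=1$.

An *array* is a family $y=(y_v^j)_{v\in V,\,j\in[N]}$. For $a\in[N]^V$, its *hybrid* $y^a$ is the configuration $(y_v^{a_v})_{v\in V}$. Under $\mu^{\otimes N}$, every hybrid has law $\mu$. Any identity that holds $\mu$-almost everywhere therefore holds simultaneously for all hybrids of almost every array.

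A site $v$ is *bad* for $y$ if $|p_{\bar v}(y^a)-1|>\gamma$ for some $a$, and *good* otherwise. Let $X^1,\dots,X^N$ be independent copies of $X$, viewed as an array.

**Step 1: bad sites are rare.** By (6) and Pinsker's inequality, $\|p_{\bar v}-1\|_{L^1(\mu)}\le\sqrt{2(\Delta+1)h_0}$. Markov's inequality and a union bound over $a_{\bar v}$ give

$$\mu^{\otimes N}(v\text{ is bad})\le N^{\Delta+1}\sqrt{2(\Delta+1)h_0}\,/\gamma=\gamma^\beta/3.$$

For $v$ in a separated set $T$, these events are independent under $\mu^{\otimes N}$. Apply (3) to the $N$ copies restricted to $\bigcup_{v\in T}\bar v$. Since $N(\Delta+1)h_0\le1$, we obtain

$$\mathbb P(\text{all sites of }T\text{ are bad})\le\big(\tfrac13\gamma^\beta e^{N(\Delta+1)h_0}\big)^{|T|/\beta}\le\gamma^{|T|}.\tag{11}$$

**Step 2: factorisation over hybrids.** Fix an array $y$ for which $w(a)=p(y^a)$ is not identically zero. Let $B$ be its set of bad sites, with connected components $B_1,\dots,B_r$, and let $U=V\setminus B$. We claim that, outside a null set of arrays,

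$$w(a)=w_0\prod_{k=1}^rw_k(a_{B_k})\prod_{v\in U}g_v(a_{\bar v}),\qquad1-2\gamma\le g_v\le(1-2\gamma)^{-1},\tag{12}$$

for a constant $w_0>0$ and functions $w_k\ge0$. All factors depend measurably on $y$.

The Markov property gives, $\mu$-almost everywhere,

$$p\,p_{\bar v\setminus\{v\}}=p_{\bar v}\,p_{V\setminus\{v\}},\qquad\text{and}\qquad p=p_U\prod_k\frac{p_{U\cup B_k}}{p_U}\ \text{ on }\{p_U>0\}.\tag{13}$$

Also, $p_S=0$ implies $p_{S'}=0$ almost everywhere when $S\subseteq S'$. There are finitely many choices of the sets involved, so we may assume that all these facts hold for all hybrids.

If $v$ is good, then $p_{\bar v}(y^a)>0$, and hence $p_{\bar v\setminus\{v\}}(y^a)>0$, for every $a$. By the first identity in (13), $w(a)$ is $p_{\bar v}(y^a)$ times a factor that does not depend on $a_v$. Resetting $a_v$ to $1$ thus multiplies $w$ by a ratio of two numbers in $[1-\gamma,1+\gamma]$, and this ratio depends only on $a_{\bar v}$.

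Resetting the good sites one at a time, in a fixed order, yields $w(a)=w(1_U,a_B)\prod_{v\in U}g_v(a_{\bar v})$ with $g_v$ as in (12). As $w\not\equiv0$, we must have $p_U(y^1)>0$. The second identity in (13) then factorises $w(1_U,a_B)$, which proves (12).

**Step 3: conditional independence.** Draw uniform permutations $\sigma_v$ of $[N]$, independent of each other and of the copies. Define the shuffled array $Y$ by $Y_v^{\sigma_v(j)}=X_v^j$. Then $X^j=Y^{\sigma(j)}$, where $\sigma(j)=(\sigma_v(j))_{v\in V}$. The two arrays have the same hybrids, hence the same bad sites.

The density of $(Y,\sigma)$ with respect to the product of $\mu^{\otimes N}$ and the uniform law is $\prod_jw(\sigma(j))$. In particular, Step 2 applies to $Y$ almost surely. For good $v$, put

$$G_v(\sigma)=\prod_{j=1}^Ng_v(\sigma(j))\in[\ell,1/\ell],\qquad\ell=(1-2\gamma)^N.$$

Given $(Y,\sigma)$, *activate* each good site independently with probability $1-\ell/G_v(\sigma)$. This probability is at most $1-\ell^2\le4N\gamma$. Let $A$ be the set of active sites, and let $\mathcal G$ be the $\sigma$-field generated by $(Y,A)$. Each inactive good site contributes the constant $\ell$ to the joint density. The law of $\sigma$ given $\mathcal G$ is therefore proportional to

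$$\prod_{k=1}^r\prod_{j=1}^Nw_k(\sigma(j))\ \prod_{v\in A}\big(G_v(\sigma)-\ell\big).\tag{14}$$

Call the sites of $A\cup B$ *marked*. Keep only the edges with a marked endpoint, and call the resulting connected components of $V$ *clusters*. They are $\mathcal G$-measurable. Two facts follow from (14).

1. Each factor involves the permutations of a single cluster. Hence the restrictions of $X^1$ to the clusters are independent given $\mathcal G$.
2. Each factor is unchanged when every $\sigma_v$ is replaced by $\sigma_v\circ\tau$, for a common permutation $\tau$. Hence $X^1,\dots,X^N$ have the same law given $\mathcal G$.

**Step 4: large clusters are rare.** For a separated set $T$, sum over the subset of its bad sites and use (11):

$$\mathbb P(\text{all sites of }T\text{ are marked})\le(\gamma+4N\gamma)^{|T|}\le(5N\gamma)^{|T|}.$$

Fix disjoint sets of size at least two, with union $S$, and suppose that they are all clusters. Every site of $S$ is then marked or adjacent to a marked site of $S$. Let $T$ be a maximal separated set of marked sites in $S$. Every site of $S$ lies within distance three of $T$, so $|T|\ge|S|/d$.

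A union bound over $T\subseteq S$ shows that this event has probability at most $2^{|S|}(5N\gamma)^{|S|/d}=\zeta^{|S|}$. Lemma 3 thus applies with $z(C)=\zeta^{|C|}$ for connected $C$, and $z(C)=0$ otherwise.

**Step 5: conclusion.** Let $f$ have bounded differences $c$ and mean zero, and write $\kappa=\kappa(X)\le|V|$. By fact 2,

$$\bar f:=\mathbb E[f(X^1)\mid\mathcal G]=\mathbb E\Big[\frac1N\sum_jf(X^j)\,\Big|\,\mathcal G\Big].$$

Jensen's inequality and the independence of the copies give

$$\ln\mathbb Ee^{2\bar f}\le N\ln\mathbb Ee^{2f(X)/N}\le\frac{\kappa\|c\|^2}{2N}.\tag{15}$$

Given $\mathcal G$, reveal $X^1$ one cluster at a time. By fact 1, the martingale increment of cluster $C$ has mean zero and range at most $c(C)$. By Hoeffding's lemma and the trivial bound,

$$\ln\mathbb E\big[e^{f(X^1)}\mid\mathcal G\big]\le\bar f+\sum_C\min\big(c(C)^2/8,\ c(C)\big).$$

Put $s_C=\frac18\sum_{v\in C}c_v^2$. Then $c(C)^2/8\le|C|s_C$ and $c(C)\le s_C+2|C|$. Hence

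$$\ln\mathbb E\big[e^{f(X^1)}\mid\mathcal G\big]\le\bar f+\frac{\|c\|^2}8+\Xi,\qquad\Xi=\sum_{C:\,|C|\ge2}|C|\min(s_C,2),\tag{16}$$

where the sum runs over clusters.

By convexity, $e^{2|C|\min(s_C,2)}\le1+\frac12s_Ce^{4|C|}$. A site belongs to at most $\Delta^{2k}$ connected sets of size $k$, since each such set is traced by a walk of length $2k-2$ from that site. Lemma 3 gives

$$\ln\mathbb Ee^{2\Xi}\le\frac{\|c\|^2}{16}\sum_{k\ge2}(\Delta^2e^4\zeta)^k=\frac{\|c\|^2}{16}\sum_{k\ge2}N^{-k}\le\frac{\|c\|^2}{16N}.\tag{17}$$

Combining (15)–(17) by Cauchy–Schwarz yields

$$\ln\mathbb Ee^{f(X)}\le\frac{\|c\|^2}8\Big(1+\frac1{4N}+\frac{2\kappa}N\Big).$$

This holds for every $f$ and $c$, so $\kappa\le1+1/(4N)+2\kappa/N$. As $\kappa$ is finite and $N\ge4$,

$$\kappa\le\frac{N+1/4}{N-2}\le1+\frac5N\le1+\varepsilon.\qquad∎$$
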